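\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\pA}{\boldsymbol{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Phase Transitions of the Smallest Singular Value for Trigonometric Polynomial Models under Jittered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N\times N$ Fourier--Vandermonde matrix $\pA$ whose nodes form an equidistant grid displaced by i.i.d.\ uniform jitter of width $\theta$ grid spacings. We determine the size of $s_1=\sigma_{\min}(\pA)/\sqrt N$ for every fixed $\theta>0$. For $\theta\le1/2$, a typical realization approaches the worst-case bound of Kadec's $1/4$ theorem, with $s_1^2-(1-\sin\pi\theta)\asymp(\log\log N)^{-2}$. For $1/2<\theta<1$, we prove $s_1\asymp(\log N)^{1-2\theta}$, whereas the worst case decays like a power of $N$. Both estimates are non-asymptotic and extend to the $k$-th smallest singular value, with $N/k$ in place of $N$. At $\theta=1$, the variable $\sqrt N s_1$ has a Rayleigh limit. For $\theta>1$, the variable $N(\log N)^{\lceil\theta\rceil-2}s_1$ has an exponential limit, so there is a further transition at every integer. As a consequence, the reconstruction risk given the nodes tends to zero for $\theta\le1$, has a L\'evy limit for $1<\theta\le2$, and diverges for $\theta>2$.
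\end{abstract}

\noindent\textbf{Keywords:} Trigonometric Polynomials, Jittered Sampling, Smallest Singular Value, Kadec's Theorem, Phase Transition

\section{Introduction}
Samples of a periodic signal are seldom taken exactly on a grid. A standard model for the timing errors is jitter, in which each node is displaced independently. When there are as many samples as unknown Fourier coefficients, no redundancy is available to absorb the displacements. Stability then depends on the smallest singular value of a square random matrix, which is the subject of this paper.

\subsection{Sampling Model}
We use the setting of Xu and Shen \cite{XS}. Let $\Gamma=\{-q,\dots,q\}$ and $N=2q+1$. In their sample model (b), the nodes and the sampling matrix are
\[
t_l=\frac{l-1}{m}+\delta_l,\qquad A_{l,k}=e^{2\pi\mri kt_l},\qquad l=1,\dots,m,\quad k\in\Gamma,
\]
where the $\delta_l$ are independent and uniform on $(0,T)$. One observes $\bs y=\pA\bs x+\bs e$, where the noise is independent of the nodes and $\E[\bs e\bs e^*]=\frac{\epsilon^2}{m}\bs I$. The estimator is $\hat{\bs x}=\pA^\dagger\bs y$. We measure the jitter in grid spacings by writing
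\[
T=\theta/m .
\]
Except in Corollary \ref{cor:rect}, we work at the interpolation threshold $m=N$. Let
\[
s_1\le s_2\le\dots\le s_N
\]
be the singular values of $\pA/\sqrt N$. Without jitter they all equal one. The reconstruction risk given the nodes is
\begin{equation}\label{eq:risk}
\mathcal R:=\E\big[\|\hat{\bs x}-\bs x\|^2\,\big|\,t_1,\dots,t_N\big]=\frac{\epsilon^2}{N^2}\sum_{k=1}^N s_k^{-2}.
\end{equation}

\subsection{Problem Set-up}
At $m=N$, the spectral bounds of \cite{XS} require $\theta\lesssim N^{-1/2}$. That paper also shows that $\E\mathcal R=\infty$ at $\theta=1$, and it suggests studying the smallest eigenvalue of $\pA\pA^*$ directly. If the width is increased all the way to $T=1$, the nodes become i.i.d.\ uniform on the circle, and $s_1$ is exponentially small in $\sqrt N$ \cite{TW}. The width therefore connects the stable and the unstable models contrasted in \cite{XS}, and we ask:
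\begin{quote}
At which widths does a typical jittered matrix lose its stability, and how fast?
\end{quote}
For the worst perturbation, stability is lost at $\theta=1/2$. This is Kadec's theorem, since width $\theta$ means displacements of at most $\theta/2$ from a shifted grid. The examples that make the theorem sharp are rigid patterns, so it is not evident that random jitter should feel this threshold.

\subsection{Contribution}
We answer the question for every fixed $\theta$. The first three rows below hold with probability at least $1-1/N$ for large $N$. The last two are limits in distribution.
\begin{center}
\begin{tabular}{lll}
\toprule
Width & Smallest singular value & \\
\midrule
$0<\theta<1/2$ & $s_1^2-(1-\sin\pi\theta)\asymp(\log\log N)^{-2}$ & Theorem \ref{thm:small}\\
$\theta=1/2$ & $s_1\asymp(\log\log N)^{-1}$ & Theorem \ref{thm:small}\\
$1/2<\theta<1$ & $s_1\asymp(\log N)^{1-2\theta}$ & Theorem \ref{thm:middle}\\
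$\theta=1$ & $\sqrt N\,s_1\Rightarrow$ Rayleigh & Theorem \ref{thm:large}\\
$\theta>1$ & $N(\log N)^{\lceil\theta\rceil-2}s_1\Rightarrow$ exponential & Theorem \ref{thm:large}\\
\bottomrule
\end{tabular}
\end{center}
Since $1\le s_N\le e^{\pi\theta/2}$ (see \eqref{eq:series}), the table also gives the order of the condition number. For $\theta<1$ we find the order of $s_k$ for all $k\le cN$. For $\theta\ge1$ we show that the rescaled smallest singular values converge to a Poisson process, and we identify its intensity.

There are two mechanisms. For $\theta<1$ the nodes cannot meet, and small singular values come from rare stretches in which many displacements are aligned. For $\theta\ge1$ they come from near-collisions. Each additional node that can join a collision contributes one factor of $\log N$.

\subsection{Related Work}
Kadec's theorem \cite{Kadec} was carried over to polynomials by Marzo and Seip \cite{MS}. Yu and Townsend \cite[Corollary 2.2]{YT} proved the explicit bound $s_1^2\ge1-\sin\pi\theta$ for all perturbations with $\theta<1/2$. Theorem \ref{thm:small} improves it by a second term for random jitter, and shows that this term has the right order.

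The range $1/2\le\theta<1$ was studied by Austin and Trefethen \cite{AT}. The best published bound that we know there is $s_1\gtrsim N^{1-2\theta}/\log N$, due to Chen, Lin and Zhang \cite[Theorem 1.4]{CLZ}. It holds for every perturbation, and they show that a step pattern nearly attains it. For random jitter, Theorems \ref{thm:small} and \ref{thm:middle} replace it by sharp bounds that are logarithmic or doubly logarithmic in $N$.

Random sampling with substantial oversampling is treated by Bass and Gr\"ochenig \cite{BG}. The closest work on random perturbations at the critical density is that of Chistyakov and Lyubarskii \cite{CL}, who study infinite systems of randomly perturbed exponentials and their generating functions. Deterministic bounds for nearly colliding nodes are given in \cite{BDGY,KN}. We know of no earlier sharp rate or limit law for the smallest singular value of the square jittered matrix.

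Several ideas in the proofs are borrowed. Comparing the node polynomial with a power of a function of positive real part follows the derivation of Kadec's theorem from the Helson--Szeg\H{o} theorem \cite{HS,HNP,MS}. Proposition \ref{prop:kadec} examines near-equality in Kadec's own proof. The pattern in Proposition \ref{prop:step} is a robust form of the step pattern in \cite{CLZ}. Searching for rare favorable windows is the usual argument for Lifshitz tails of random operators. We also use the norm asymptotics of the finite Hilbert matrix \cite{dBW} and the Chen--Stein method \cite{AGG}.

\subsection{Notation and Organization}
Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\theta$ unless stated otherwise. A common shift of the nodes does not change the singular values. We therefore write the nodes as $u_l/N$, where
\[
u_l=l+\tfrac\theta2v_l,\qquad v_l\ \text{i.i.d.\ uniform on }(-1,1),
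\]
and indices are taken modulo $N$. Let $|u|_N$ be the distance from $u$ to $N\mathbb Z$, and put $\chi(u)=e^{2\pi\mri u/N}$ and $z_l=\chi(u_l)$. An interval of length one contains at most $\theta+2$ nodes. The symbol $\Rightarrow$ denotes convergence in distribution as $N\to\infty$.

Section \ref{sec:main} states the results and Section \ref{sec:conc} concludes. The theorems are proved in Appendix \ref{app:thm}, and the propositions and corollaries in Appendix \ref{app:prop}.

\section{Non-asymptotic Analysis and Limit Laws}\label{sec:main}
Define the Lagrange functions and the interpolation operator by
\[
\ell_l(u)=\prod_{j\ne l}\frac{\chi(u)-z_j}{z_l-z_j},\qquad
\cL:\mathbb C^N\to L^2(0,N),\quad \cL\bs y=\sum_ly_l\ell_l .
\]
By Parseval's identity, the singular values of $\cL$ are the numbers $1/s_k$.

We encode the displacements in one analytic function. Let $v(w)=v_l$ on $[l-\frac12,l+\frac12)$, and set
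\[
F(z)=\exp\Big(\frac{\pi\mri}{2N}\int_0^N\frac{\chi(w)+z}{\chi(w)-z}\,v(w)\mrd w\Big),\qquad|z|<1 .
\]
The argument of $F$ is $\pi/2$ times the Poisson integral of $v$, so $\operatorname{Re}F>0$. For $0<y\le N$, put
\[
g(u,y)=\log|F(e^{-y/N}\chi(u))|,\qquad W(u)=e^{g(u,1)},\qquad \kappa_y(w)=\log|1-e^{-y/N}\chi(w)| .
\]
Taking real parts in the exponent of $F$ gives
\begin{equation}\label{eq:g}
g(u,y)=\frac12\int_0^Nv(w)\,\kappa_y'(w-u)\mrd w .
\end{equation}
Since $|1-e^{-y/N}\chi(w)|\asymp(y+|w|_N)/N$, we have
\begin{equation}\label{eq:kernel}
|\kappa_y'(w)|\lesssim\frac1{y+|w|_N},\qquad
|\kappa_y''(w)|+|\partial_y\kappa_y'(w)|\lesssim\frac1{(y+|w|_N)^2}.
\end{equation}
The Schwarz--Pick inequality $|F'(z)|\le2\operatorname{Re}F(z)/(1-|z|^2)$ yields
\begin{equation}\label{eq:harnack}
|\partial_yg|\le1/y,\qquad|\partial_ug|\le2\pi/y .
\end{equation}
In particular, $W(u)\asymp W(u')$ when $|u-u'|\le C$.

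The first proposition separates the collective effect of the displacements, measured by $W$, from the effect of collisions, measured by
\[
D_l=\prod_{j\ne l}\min\{1,|u_l-u_j|_N\}.
\]
For $\theta<1$ we have $D_l\asymp1$.

\begin{proposition}\label{prop:lagrange}
Let $\theta>0$ and $\xi_l=\|\ell_l\|_{L^2(0,N)}$. For every realization with distinct nodes,
\begin{align}
|\ell_l(u)|&\asymp\frac1{D_l}\Big(\frac{W(u)}{W(l)}\Big)^{\theta}\,
\frac{\prod_{j\ne l}\min\{1,|u-u_j|_N\}}{1+|u-l|_N},\label{eq:lagrange}\\
(D_l\xi_l)^2&\asymp\sum_j\Big(\frac{W(j)}{W(l)}\Big)^{2\theta}\frac1{(1+|j-l|_N)^2}.\label{eq:xi}
\end{align}
\end{proposition}

Although $W$ can be of order $N$, both $W$ and $1/W$ have exponential tails.

\begin{proposition}\label{prop:tail}
For every $l$ and $\Lambda\ge1$, we have $\PP[\,|\log W(l)|>\log\Lambda\,]\le Ce^{-c\Lambda}$.
\end{proposition}

The next estimate is deterministic. It bounds the number of small singular values by the number of extreme values of $W$. Put $\Psi(\Lambda)=\Lambda^{2\theta-1}$ if $\theta>1/2$, and $\Psi(\Lambda)=\log\Lambda$ if $\theta=1/2$.

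\begin{proposition}\label{prop:count}
Let $1/2\le\theta<1$ and $\Lambda\ge3$. If $|\log W(l)|>\log\Lambda$ for exactly $b$ indices $l$, then
\[
1/s_k\le C\,\Psi(\Lambda)\qquad\text{for all }k>2b .
\]
\end{proposition}

By Proposition \ref{prop:tail} and Markov's inequality, $\PP[2b\ge k]\le C(N/k)e^{-c\Lambda}$. Hence, for $1/2\le\theta<1$ and $1\le k\le N/2$,
\begin{equation}\label{eq:lower}
\PP\big[\,1/s_k>C\,\Psi\big(C\log(N/k)\big)\big]\le\frac{k}{8N}.
\end{equation}

\subsection{Sample model (b) with $T\le\frac1{2m}$}
Below Kadec's threshold, the distance to Kadec's bound is controlled by the matrix at the threshold.

\begin{proposition}\label{prop:kadec}
Fix the sequence $(v_l)$ and write $s_k(\theta)$ for the singular values at width $\theta$. If $0<\theta<1/2$, then
\[
s_k(\theta)^2-(1-\sin\pi\theta)\ge c\,s_k(1/2)^2,\qquad k=1,\dots,N .
\]
\end{proposition}

\begin{theorem}\label{thm:small}
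Let $0<\theta\le1/2$. There are $c,C>0$ such that, for all $N$ and $1\le k\le cN$, with probability at least $1-k/N$,
\[
\frac{c}{(\log\log(N/k))^2}\le s_k^2-(1-\sin\pi\theta)\le\frac{C}{(\log\log(N/k))^2}.
\]
\end{theorem}

\subsection{Sample model (b) with $\frac1{2m}<T<\frac1m$}
Let $L\le N/4$ be a positive integer. We say that $v$ has an \emph{up-step} of length $L$ at $j$ if
\[
v_{j+i}\ge1-\frac iL\quad\text{and}\quad v_{j+1-i}\le-1+\frac iL\qquad\text{for }1\le i\le L .
\]
It has a \emph{down-step} if $-v$ has an up-step. Because the tolerance grows with $i$, a step has probability $e^{-O(L)}$.

\begin{proposition}\label{prop:step}
Let $1/2<\theta<1$. Suppose that $v$ has an up-step of length $L$ at $j$ and a down-step of length $L$ at $j+2L$. Then, whatever the other displacements are,
\[
|\ell_{j+2L}(j+\tfrac12)|\asymp L^{2\theta-1}.
\]
\end{proposition}

\begin{theorem}\label{thm:middle}
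Let $1/2<\theta<1$. There are $c,C>0$ such that, for all $N$ and $1\le k\le cN$, with probability at least $1-k/N$,
\[
c\,(\log(N/k))^{1-2\theta}\le s_k\le C\,(\log(N/k))^{1-2\theta}.
\]
\end{theorem}

Both theorems persist in a wide window around $m=N$.

\begin{corollary}\label{cor:rect}
Let $0<\theta<1$, $0<\beta<1$ and $|m-N|\le m^\beta$. Let $\sigma_{\min}(\pA)$ be the smallest nonzero singular value of the $m\times N$ matrix $\pA$. For large $m$, with probability at least $1-3m^{\beta-1}$, the quantity $\sigma_{\min}(\pA)/\sqrt m$ obeys the bounds for $s_1$ in Theorem \ref{thm:small} or Theorem \ref{thm:middle}, according to the value of $\theta$. The constants depend on $\theta$ and $\beta$.
\end{corollary}

\subsection{Sample model (b) with $T\ge\frac1m$}
For $\theta=1$, define $a_N=\sqrt N$ and $\mu(y)=c_1y^2$, where
\begin{equation}\label{eq:c1}
c_1=\int_\R u^2\prod_{j=1}^\infty\Big[\Big(1+\frac{u^2}{j(j+1)}\Big)^2-4u^2\log^2\Big(1+\frac1j\Big)\Big]\mrd u .
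\end{equation}
For $\theta>1$, let $n=\lceil\theta\rceil$ and define $a_N=N(\log N)^{n-2}$ and $\mu(y)=c_\theta y$, where
\begin{equation}\label{eq:ctheta}
c_\theta=\frac{2^{n-3/2}\,n}{\theta^n(n-2)!}\int_{n-1-\theta/2}^{\theta/2}
\E\,\Big\|(u-w)^{n-1}\prod_{j\in\mathbb Z\setminus\{0,\dots,n-1\}}\frac{u-u_j}{w-u_j}\Big\|_{L^2(\R,\mathrm du)}\mrd w .
\end{equation}
Here $(u_j)_{j\in\mathbb Z}$ is the infinite grid with independent jitter, and the product is the limit over $|j|\le R$ as $R\to\infty$.

\begin{theorem}\label{thm:large}
Let $\theta\ge1$. Then $0<c_\theta<\infty$. Let $Y_1<Y_2<\cdots$ be the points of a Poisson process on $[0,\infty)$ with mean $\mu(y)$ on $[0,y]$. For every fixed $k$,
\[
(a_Ns_1,\dots,a_Ns_k)\Rightarrow(Y_1,\dots,Y_k).
\]
In particular, $\PP[a_Ns_1>y]\to e^{-\mu(y)}$ for all $y\ge0$.
\end{theorem}

The expected risk is already infinite at $\theta=1$. The risk of a typical realization stays bounded up to twice that width.

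\begin{corollary}\label{cor:risk}
Fix $\epsilon>0$. If $\theta\le1$, then $\mathcal R\to0$ in probability. If $\theta>1$, then
\[
\frac{\mathcal R}{\epsilon^2(\log N)^{2\lceil\theta\rceil-4}}\Rightarrow\frac{\pi c_\theta^2}{2Z^2},
\]
where $Z$ is a standard normal variable.
\end{corollary}

\section{Conclusions}\label{sec:conc}
Random jitter has the same stability threshold $\theta=1/2$ as the worst perturbation, and below it the same limiting smallest singular value. Above it the two differ greatly: the typical condition number is $o(\log N)$ for every $\theta<1$. Polynomial growth begins only when neighboring nodes can collide, and the rate changes again at every integer width. We have not determined the leading constants in Theorems \ref{thm:small} and \ref{thm:middle}, and we have not treated $m\ne N$ for $\theta\ge1$.

\appendix
\section{Proof of Main Theorems}\label{app:thm}
The first two proofs use the following \emph{window estimate}. Let $1\le k\le cN$ with $c$ small, and put $p=\lceil\sqrt{Nk}\rceil$. Suppose that a pattern involves at most $\log(N/k)$ consecutive $v_l$ and has probability at least $(k/N)^{2/5}$. Then, with probability at least $1-\frac1{2N}$, it occurs in $p$ disjoint windows.

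To see this, cut $\{0,\dots,N-1\}$ into consecutive windows. The number of occurrences is binomial, with mean at least $N(k/N)^{2/5}/(2\log(N/k))\ge2p$. By Chernoff's bound it is less than $p$ with probability at most $e^{-p/4}\le\frac1{2N}$.

\subsection{Proof of Theorem \ref{thm:small}}
\begin{proof}
The lower bound follows from \eqref{eq:lower} at width $1/2$ and Proposition \ref{prop:kadec}.

For the upper bound, let $L=\lfloor\sqrt{\log(N/k)}\rfloor$. Consider the pattern
\[
v_{j+1-a}\ge1-L^{-2},\qquad v_{j+b}\le-1+L^{-2},\qquad1\le a,b\le L .
\]
Its probability is $(2L^2)^{-2L}\ge(k/N)^{2/5}$. With probability at least $1-\frac1{2N}$, it therefore occurs in $2k\le p$ disjoint windows.

The matrix $\bs G=\pA\pA^*/N$ has entries $d(u_l-u_{l'})$, where $d(u)=\frac{\sin\pi u}{N\sin(\pi u/N)}$. Suppose first that the $v_l$ in a window equal $\pm1$ exactly. The corresponding principal submatrix of $\bs G$ is $\left(\begin{smallmatrix}\bs I&\bs H\\\bs H^*&\bs I\end{smallmatrix}\right)$, where $H_{a,b}=d(a+b-1-\theta)$. Thus
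\[
(-1)^{a+b}H_{a,b}\ge\frac{\sin\pi\theta}{\pi(a+b)} .
\]
De Bruijn and Wilf \cite{dBW} proved that the matrix $(1/(a+b))_{a,b=1}^L$ has norm $\pi-(\pi^5/2+o(1))(\log L)^{-2}$. Hence the submatrix has an eigenvalue at most $1-\sin\pi\theta+C(\log L)^{-2}$. The function $d$ is $\pi$-Lipschitz, so the tolerance $L^{-2}$ changes the submatrix by $O(1/L)$ in norm. The same bound therefore holds for the actual pattern.

The $2k$ windows give $2k$ unit vectors with disjoint supports. By Ky Fan's minimum principle,
\[
\sum_{i=1}^{2k}\big(s_i^2-(1-\sin\pi\theta)\big)\le2kC(\log L)^{-2}.
\]
The terms are nondecreasing in $i$, and they are nonnegative by Proposition \ref{prop:kadec} (trivially so for $\theta=1/2$). The $k$-th term is thus at most $2C(\log L)^{-2}$, and $\log L\asymp\log\log(N/k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:middle}}
\begin{proof}
Put $\gamma=2\theta-1$. Apply \eqref{eq:lower} to all powers of two not exceeding $k$. With probability at least $1-\frac k{4N}$, we get $1/s_i\le C(\log(N/i))^\gamma$ for all $i\le k$. This gives the lower bound for $s_k$, and also
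\begin{equation}\label{eq:partial}
\sum_{i\le k}1/s_i\le Ck\,(\log(N/k))^\gamma .
\end{equation}

Let $L=\lfloor\frac1{20}\log(N/k)\rfloor$. The pattern of Proposition \ref{prop:step} involves $4L$ consecutive indices, and its probability is
\[
\Big(\prod_{i=1}^L\frac i{2L}\Big)^4\ge(2e)^{-4L}\ge(k/N)^{2/5}.
\]
With probability at least $1-\frac1{2N}$, it occurs in $p$ disjoint windows. The matrix $(\ell_l(j+\frac12))_{j,l}$ then has $p$ entries of modulus at least $cL^\gamma$ in distinct rows and columns. By the discrete Parseval identity, its singular values are the $1/s_i$. Ky Fan's maximum principle and \eqref{eq:partial} give
\[
c\,pL^\gamma\le\sum_{i\le p}1/s_i\le CkL^\gamma+p/s_k .
\]
Since $k/p\le\sqrt{k/N}$, this implies $1/s_k\gtrsim L^\gamma$ when $k/N$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
We show that the large singular values of $\cL$ come from a few isolated pairs of nearly opposite columns, and then count these pairs.

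\paragraph{Step 1: Decay of the Lagrange functions.}
By \eqref{eq:xi} and Proposition \ref{prop:tail},
\begin{equation}\label{eq:moment}
D_l\xi_l\ge c,\qquad\E(D_l\xi_l)^2\le C .
\end{equation}
Let $\Omega$ be the event that $W(j)^{\pm1}\le C\log N$ for all $j$. For large $C$ we have $\PP[\Omega]\to1$. On $\Omega$, Proposition \ref{prop:lagrange} gives
\begin{equation}\label{eq:decay}
D_l\xi_l\le(\log N)^C,\qquad
\frac{|\ell_l(u)|}{\xi_l}\le\frac{(\log N)^C}{1+|u-l|_N},\qquad
\frac{|\langle\ell_l,\ell_j\rangle|}{\xi_l\xi_j}\le\frac{(\log N)^C}{1+|l-j|_N}.
\end{equation}

\paragraph{Step 2: Localization.}
Number the nodes by $|j|\le q$ and regard them as part of the infinite jittered grid. Set $M=N^{1/10}$, $R=\lfloor N^{1/3}\rfloor$ and
\[
G_R(u)=\prod_{0<|j|\le R}\frac{u-u_j}{u_0-u_j},\qquad G=\lim_{R\to\infty}G_R .
\]
Let $\lambda(u)$ be either $\log|\sin(\pi u/N)|$, with $R<|j|\le q$, or $\log|u|$, with $|j|>R$. For $|u|\le M$, Taylor's formula gives
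\[
\lambda(u_j-u)-\lambda(u_j-u_0)=(u_0-u)\lambda'(j)+O(M^2/j^2).
\]
The linear terms for $j$ and $-j$ cancel, and the errors sum to $O(M^2/R)$. In particular $G$ exists, and the convergence is uniform in the jitter and locally uniform in $u$. For $|j|\le R$, replacing the sines in $|\ell_0|$ by their arguments costs a total factor $1+O(R^3/N^2)$. So, uniformly over all realizations,
\begin{equation}\label{eq:local}
|\ell_0(u)|=(1+o(1))|G_R(u)|=(1+o(1))|G(u)|,\qquad|u|\le M .
\end{equation}
Put $\tilde\xi_0=\|G_R\|_{L^2(-M,M)}$, and define $\tilde\xi_l$ by a cyclic shift of the indices. Then $\tilde\xi_l$ depends only on the $v_j$ with $|j-l|_N\le R$. By \eqref{eq:decay} and \eqref{eq:local},
\begin{equation}\label{eq:tilde}
\tilde\xi_l=(1+o(1))\,\xi_l\quad\text{on }\Omega,\text{ uniformly in }l .
\end{equation}

Let $K=2\lceil\theta\rceil+2$. Then $D_l$ depends only on the $v_j$ with $|j-l|_N\le K/2$. Let $H$ be the supremum of $D_0\|G\|_{L^2(\R)}$ over all choices of $(v_j)_{|j|\le K}$ with distinct nodes. It is independent of these variables. By \eqref{eq:g} and \eqref{eq:kernel}, changing them alters $W$ by a bounded factor. By \eqref{eq:xi}, the same is true of $D_0\xi_0$. Hence \eqref{eq:local} gives $H\le C\liminf_ND_0\xi_0$, and Fatou's lemma gives
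\[
\E H^2<\infty .
\]
Also $D_0\|G\|_{L^2(\R)}\ge c$, by \eqref{eq:lagrange} and \eqref{eq:local} on $|u|\le1$.

\paragraph{Step 3: The tail of one column.}
Let $h=\exp(-\sqrt{\log N})$. Call $l$ \emph{critical} if $D_l\le1/(ha_N)$. Call a critical index $l$ \emph{paired} if there is an index $l'\ne l$, its \emph{partner}, such that
\begin{itemize}
\item[(i)] $|u_l-u_{l'}|_N\le h\min\{1,|u_l-u_j|_N\}$ for all $j\ne l,l'$;
\item[(ii)] no $j\ne l,l'$ with $|j-l|_N\le K$ is critical.
\end{itemize}

\begin{lemma}\label{lem:column}
For all $t>0$,
\begin{equation}\label{eq:unif}
\PP\big[\|G\|_{L^2(\R)}>t\big]\le
\begin{cases}Ct^{-2},&\theta=1,\\ Ct^{-1}(\log(e+t))^{n-2},&\theta>1.\end{cases}
\end{equation}
Moreover, for fixed $y>0$ and $t=a_N/(\sqrt2\,y)$,
\[
N\,\PP[\tilde\xi_0>t]\to2\mu(y)\in(0,\infty),\qquad
N\,\PP[\tilde\xi_0>t,\ 0\text{ is not paired}]\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Case $\theta>1$.} Let $J=\{j\ne0:|u_0-j|<\theta/2\}$ be the set of other indices whose nodes can reach $u_0$. Its size $d$ is at most $n-1$. Condition on $u_0$ and on all $u_j$ with $j\notin J$, which are almost surely distinct. The differences $x_j=u_j-u_0$, $j\in J$, are then independent. Each is uniform on an interval of length $\theta$ with $0$ in its interior. Write
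\[
\|G\|_{L^2(-M,M)}=\frac{Q_M(x)}{\prod_{j\in J}|x_j|},\qquad
Q_M(x)=\Big\|\prod_{j\in J}(u-u_0-x_j)\prod_{j\notin J\cup\{0\}}\frac{u-u_j}{u_0-u_j}\Big\|_{L^2(-M,M)} .
\]
Since $G\in L^2(\R)$, dominated convergence shows that $Q_M(x)\to Q_\infty(0)>0$ as $M\to\infty$ and $x\to0$. Furthermore,
\[
Q_\infty(x)\le B:=1+CH\prod_{j\notin J,\ 0<|j|\le K}\max\{1,|u_j-u_0|^{-1}\}.
\]
Given $u_0$, the factors in this product are independent. The mean of the $j$-th is at most $C\log(2+1/\Delta_j)$, where $\Delta_j=|u_0-j|-\theta/2$. Products of these logarithms are integrable in $u_0$, so $\E B<\infty$.

For $d\ge1$ and $x$ uniform on $[-\theta,\theta]^d$, the variables $E_j=\log(\theta/|x_j|)$ are independent standard exponentials. Hence, for $\varepsilon\le\theta^d$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\Big\{x\in[-\theta,\theta]^d:\prod_j|x_j|<\varepsilon\Big\}
=2^d\varepsilon\sum_{i=0}^{d-1}\frac{(\log(\theta^d/\varepsilon))^i}{i!}.
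\end{equation}
The conditional probability of $\|G\|_{L^2(\R)}>t$ is therefore at most $CBt^{-1}(\log(e+t))^{n-2}$. This also holds for $d=0$, since then $\|G\|_{L^2(\R)}\le B$. Taking expectations proves \eqref{eq:unif}.

Now let $t=a_N/(\sqrt2y)$. By \eqref{eq:local} and \eqref{eq:volume}, $N$ times the conditional probability of $\tilde\xi_0>t$ is at most $CyB$, and it tends to zero if $d<n-1$.

Let $d=n-1$. The event $\tilde\xi_0>t$ lies in the set \eqref{eq:volume} with $\varepsilon=2B/t$. On this set, the vector $(E_j)/\sum_jE_j$ is uniform on the simplex. The sum $\sum_jE_j$ exceeds its threshold $(1+o(1))\log N$ by an amount that is bounded in probability. Let $r_1<\dots<r_d$ be the ordered $|x_j|$, and put $r_{d+1}=1$. It follows that, outside a fraction $o(1)$ of the set,
\begin{equation}\label{eq:nested}
r_i\le h^3r_{i+1}\quad(1\le i\le d),\qquad h/t\le r_1\cdots r_d\le2B/t .
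\end{equation}
Under \eqref{eq:nested} we have $x\to0$, so $Q_M(x)\to Q_\infty(0)$. By \eqref{eq:volume}, the conditional probability of $\tilde\xi_0>t$ is thus
\[
(1+o(1))\Big(\frac2\theta\Big)^{n-1}\frac{Q_\infty(0)}{t}\,\frac{(\log N)^{n-2}}{(n-2)!}.
\]
The index $0$ can be any of the $n$ members of the run $J\cup\{0\}$, and $u_0$ has density $1/\theta$. By translation invariance, $\E[Q_\infty(0);\,d=n-1]$ equals $n/\theta$ times the integral in \eqref{eq:ctheta}. Dominated convergence gives $N\PP[\tilde\xi_0>t]\to2c_\theta y$, with $0<c_\theta<\infty$.

It remains to check that \eqref{eq:nested} makes $0$ paired for large $N$. The index $0$ is critical because $D_0\le2B/t$. Condition (i) holds for the node at distance $r_1$. For $i\ge2$, the node $u_j$ at distance $r_i$ satisfies
\[
D_j\ge c'\,r_i^{\,i}\,r_{i+1}\cdots r_d\ge c'\,\frac{r_i}{r_1}\,r_1\cdots r_d\ge\frac{c'}{h^2t}>\frac1{ha_N},
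\]
where $c'>0$ depends on the conditioned nodes. The remaining $j$ with $|j|\le K$ and $j\notin J\cup\{0\}$ have $D_j\ge c'$. So (ii) holds, and dominated convergence gives the last assertion.

\emph{Case $\theta=1$.} By symmetry it suffices to treat $u_0>0$ and double the result. Condition on all nodes except $u_0$ and $u_1$. We have $D_0\ge(u_1-u_0)/3$, so $\|G\|_{L^2(\R)}\le3H/(u_1-u_0)$. Also $\PP[u_1-u_0<\varepsilon]\le\varepsilon^2/2$, with equality for $\varepsilon\le1$. This proves \eqref{eq:unif} and supplies the dominating function $Cy^2H^2$.

On the event $\tilde\xi_0>t$ we have $u_1-u_0\le6H/t$, so both nodes tend to $1/2$. As before, $0$ is then paired for large $N$. Moreover,
\[
(u_1-u_0)\tilde\xi_0\to Q:=\Big\|u\prod_{j\ge1}\Big(1-\frac u{X_j}\Big)\Big(1+\frac u{X_j'}\Big)\Big\|_{L^2(\R)},
\]
where $X_j=u_{j+1}-\frac12$ and $X_j'=\frac12-u_{-j}$ are independent and uniform on $(j,j+1)$. Hence $N\PP[\tilde\xi_0>t]\to2y^2\,\E Q^2$, and $0<\E Q^2<\infty$. Finally,
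\[
\E\Big(1\mp\frac u{X_j}\Big)^2=1\mp2u\log\Big(1+\frac1j\Big)+\frac{u^2}{j(j+1)} .
\]
For each $u$ the product converges uniformly in the jitter, so independence and Tonelli's theorem give $\E Q^2=c_1$.
\end{proof}

Since $D_0\|G\|_{L^2(\R)}\ge c$, the bound \eqref{eq:unif} also yields
\begin{equation}\label{eq:critical}
\PP[l\text{ is critical}]\le N^{-1+o(1)} .
\end{equation}

\paragraph{Step 4: Poisson approximation.}
Call a paired index a \emph{leader} if the node of its partner lies to the right of its own. By (ii), two leaders at distance at most $K$ would be partners of each other, which is impossible.

Let $S\subset[0,\infty)$ be a finite union of bounded intervals. Let $I_l$ indicate that $l$ is a leader and $a_N/(\sqrt2\tilde\xi_l)\in S$. The reflection $(v_j)\mapsto(-v_{-j})$ preserves the law of the nodes and the value of $\tilde\xi_0$, and it exchanges left and right. Lemma \ref{lem:column} therefore gives $\sum_l\E I_l\to\int_S\mathrm d\mu$.

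We use \cite[Theorem 1]{AGG} in the following form. Suppose that each $I_l$ is independent of the family $(I_j)_{j\notin B_l}$. Then the total variation distance between $\sum_lI_l$ and a Poisson variable with the same mean is at most
\[
2\sum_l\sum_{j\in B_l}\E I_l\,\E I_j+2\sum_l\sum_{j\in B_l\setminus\{l\}}\E[I_lI_j].
\]
Take $B_l=\{j:|j-l|_N\le2R\}$. If $0<|j-l|_N\le K$, then $I_lI_j=0$. If $|j-l|_N>K$, then $D_l$ and $D_j$ are independent, so $\E[I_lI_j]\le N^{-2+o(1)}$ by \eqref{eq:critical}. The bound is at most $RN^{-1+o(1)}$, which tends to zero.

Thus the mean counts and the void probabilities of all such sets $S$ converge to those of the Poisson process. By Kallenberg's criterion \cite[Proposition 3.22]{Resnick}, this implies convergence of the point processes on $[0,\infty)$:
\begin{equation}\label{eq:poisson}
\big\{a_N/(\sqrt2\,\tilde\xi_l):\ l\text{ a leader}\big\}\Rightarrow\{Y_1,Y_2,\dots\}.
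\end{equation}

\paragraph{Step 5: From columns to singular values.}
If $l$ is paired, then
\[
\ell_{l'}(u)=-\ell_l(u)\Big(1+\frac{z_{l'}-z_l}{\chi(u)-z_{l'}}\Big)\prod_{j\ne l,l'}\frac{z_l-z_j}{z_{l'}-z_j}.
\]
By (i), the last product is $1+O(h\log N)$, and the fraction in parentheses is $O(h/|u-u_{l'}|_N)$. By Proposition \ref{prop:lagrange}, the function $\ell_l(u)/|u-u_{l'}|_N$ has norm $O(\xi_l)$. Hence
\begin{equation}\label{eq:opposite}
\|\ell_l+\ell_{l'}\|=o(\xi_l).
\end{equation}

Fix $\eta>0$. By \eqref{eq:critical} and Lemma \ref{lem:column}, with probability tending to one, $\Omega$ occurs and the following statements hold:
\begin{itemize}
\item there are at most $N^{1/4}$ critical indices;
\item no two critical indices satisfy $K<|l-j|_N\le\sqrt N$;
\item every $l$ with $\tilde\xi_l>\eta a_N/2$ is paired.
\end{itemize}
We work on this event. Let $\mathcal P$ be the set of leaders with $\tilde\xi_l>\eta a_N$. Split the columns of $\cL$ as $\cL=\cL_1+\cL_2+\cL_3$. Here $\cL_1$ contains the members of $\mathcal P$ and their partners, $\cL_2$ the other critical columns, and $\cL_3$ the rest.

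A column of $\cL_3$ has norm at most $(\log N)^Cha_N$. Schur's test and \eqref{eq:decay} give $\|\cL_3\|\le(\log N)^Cha_N=o(a_N)$.

Suppose that $\xi_j>2\eta a_N$. By \eqref{eq:tilde} and \eqref{eq:opposite}, both $j$ and its partner are paired and have $\tilde\xi>\eta a_N$. By (i) they are partners of each other, so one of them lies in $\mathcal P$. Every column of $\cL_2$ therefore has norm at most $2\eta a_N$. By \eqref{eq:decay}, the Gram matrix of the normalized critical columns has absolute row sums at most $2K+1+o(1)$. Hence $\|\cL_2\|\le C\eta a_N$.

The pairs in $\cL_1$ are disjoint, and their leaders are more than $\sqrt N$ apart. Both $|\mathcal P|$ and $\max_l\xi_l/a_N$ are bounded in probability. Let $\bs e_l$ denote the standard basis vectors. By \eqref{eq:opposite}, $\cL_1$ differs from $\sum_{l\in\mathcal P}\ell_l(\bs e_l-\bs e_{l'})^*$ by $o(a_N)$ in probability. By \eqref{eq:decay} and \eqref{eq:tilde}, the nonzero singular values of this sum are $(1+o(1))\sqrt2\,\tilde\xi_l$, $l\in\mathcal P$.

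Let $\tilde\xi_{(k)}$ be the $k$-th largest $\tilde\xi_l$ among the leaders, or zero if there are fewer than $k$ leaders. Weyl's inequality shows that, with probability tending to one,
\[
\big|1/s_k-\sqrt2\,\tilde\xi_{(k)}\big|\le C\eta a_N\qquad\text{for all }k .
\]
Since $\eta$ is arbitrary, \eqref{eq:poisson} proves the theorem.\qed

\section{Proof of Corollaries and Propositions}\label{app:prop}
Throughout this appendix, $r=e^{-1/N}$ and $\omega(z)=\prod_l(1-z\bar z_l)$.

\subsection{Proof of Proposition \ref{prop:lagrange}}
\begin{proof}
Let $z=e^{-y/N}\chi(u)$ with $y\in\{1,2\}$. Then
\[
\log|\omega(z)|-\log|1-z^N|=\sum_l\big(\kappa_y(u_l-u)-\kappa_y(l-u)\big).
\]
By the mean value theorem and \eqref{eq:kernel}, the $l$-th term equals
\[
\frac\theta2v_l\int_{l-1/2}^{l+1/2}\kappa_y'(w-u)\mrd w+O\big((1+|l-u|_N)^{-2}\big).
\]
We sum over $l$ and use \eqref{eq:g}. Since $|1-z^N|\asymp1$, we obtain, with \eqref{eq:harnack},
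\begin{equation}\label{eq:omega}
|\omega(r\chi(u))|\asymp|\omega(r^2\chi(u))|\asymp W(u)^\theta .
\end{equation}
To pass to the unit circle, use the identity
\[
\frac{|1-r\chi(u)\bar z_j|^2}{|1-\chi(u)\bar z_j|^2}=r\Big(1+\frac{\sinh^2(1/(2N))}{\sin^2(\pi(u-u_j)/N)}\Big).
\]
The last fraction is comparable to $|u-u_j|_N^{-2}$, and a unit interval contains $O(1)$ nodes. Multiplying over $j$ gives
\[
|\omega(\chi(u))|\asymp W(u)^\theta\prod_j\min\{1,|u-u_j|_N\}.
\]
Consequently, $\phi_l(u)=\omega(\chi(u))/\big(N(1-\chi(u)\bar z_l)\big)$ satisfies
\begin{equation}\label{eq:phi}
|\phi_l(u)|\asymp W(u)^\theta\,\frac{\prod_{j\ne l}\min\{1,|u-u_j|_N\}}{1+|u-l|_N},\qquad
|\phi_l(u_l)|\asymp W(l)^\theta D_l .
\end{equation}
Since $\ell_l=\phi_l/\phi_l(u_l)$, this proves \eqref{eq:lagrange}. On a unit interval, only $O(1)$ factors of the product differ from one, so the integral of its square is comparable to one. This gives \eqref{eq:xi}.
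\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}
\begin{proof}
Let $1\le L\le N$. By \eqref{eq:g} and \eqref{eq:kernel}, $g(l,L)=\sum_j\beta_jv_j$ with deterministic coefficients satisfying $\sum_j\beta_j^2\le C/L$. Hoeffding's inequality gives $\PP[|g(l,L)|>1]\le2e^{-cL}$. By \eqref{eq:harnack}, $|g(l,1)-g(l,L)|\le\log L$. Taking $L=\Lambda/e$ proves the claim for $e\le\Lambda\le eN$. We always have $|g(l,N)|\le C$, and hence $|g(l,1)|\le\log N+C$. The other values of $\Lambda$ are therefore covered by adjusting the constants.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
Put $\zeta_j=r\chi(j)$ and $w_l=rz_l$. For $\beta\in\R$ and $\Phi$ analytic in the unit disc with $\operatorname{Re}\Phi>0$, define the matrix
\[
\bs M_\beta[\Phi]=\Bigg(\frac{\Phi(\zeta_j)^\beta\,\overline{\Phi(w_l)^{-\beta}}}{N(1-\zeta_j\bar w_l)}\Bigg)_{j,l}.
\]

\emph{Step 1: Reduction to $\bs M_\theta[F]$.} Write $\cL\bs y=P\circ\chi$, where $P$ is a polynomial of degree less than $N$. By Parseval's identity, $\|\cL\bs y\|^2\asymp\sum_j|P(r\zeta_j)|^2$. Moreover,
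\[
P(r\zeta_j)=\sum_l\frac{\omega(r\zeta_j)}{N(1-\zeta_j\bar w_l)}\,\frac{y_l}{\phi_l(u_l)} .
\]
By \eqref{eq:omega}, \eqref{eq:phi} and $D_l\asymp1$, we have $|\omega(r\zeta_j)|\asymp|F(\zeta_j)|^\theta$ and $|\phi_l(u_l)|\asymp|F(w_l)|^\theta$. So $1/s_k$ is comparable to the $k$-th largest singular value of $\bs M_\theta[F]$.

The constants in the next two steps do not depend on $\beta$ or $\Phi$. The Poisson kernels of the points $\zeta_j$ sum to at most $CN$, and so do those of the $w_l$. Hence, for $f$ in the Hardy space $H^2$,
\begin{equation}\label{eq:embed}
\sum_j|f(\zeta_j)|^2+\sum_l|f(w_l)|^2\le CN\|f\|_{H^2}^2 .
\end{equation}
Equivalently, the kernel $1/(N(1-z\bar w))$ restricted to either set of points is a matrix of norm at most $C$.

\emph{Step 2: Exponents $|\beta|<1/2$.} This is the Helson--Szeg\H{o} argument. By dilation we may assume that $\Phi$ is analytic with positive real part near the closed disc. Let $\psi=\Phi^\beta$ and
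\[
f(z)=\frac1N\sum_l\frac{y_l\,\overline{\psi(w_l)^{-1}}}{1-z\bar w_l},
\]
so that $(\bs M_\beta\bs y)_j=(\psi f)(\zeta_j)$. Since $|\arg\psi^2|\le\pi|\beta|$, the reproducing property and \eqref{eq:embed} give
\[
\cos(\pi\beta)\|\psi f\|_{H^2}^2\le\operatorname{Re}\langle\psi^2f,f\rangle
=\frac1N\operatorname{Re}\sum_l\bar y_l(\psi f)(w_l)\le\frac C{\sqrt N}\|\bs y\|\,\|\psi f\|_{H^2}.
\]
Using \eqref{eq:embed} again, we get $\|\bs M_\beta\|\le C/\cos\pi\beta$.

\emph{Step 3: Exponents $1/2<\beta<1$.} Put $\gamma=2\beta-1$. Let $E$ be a set of indices such that $|\Phi(\zeta_j)|\le\Lambda$ and $|\Phi(w_j)|\ge1/\Lambda$ for $j\in E$. We claim that
\begin{equation}\label{eq:block}
\|(\bs M_\beta)_{E\times E}\|\le C\Lambda^\gamma/\gamma .
\end{equation}
By the Herglotz representation, the kernel
\[
\mathcal K(z,w)=\frac{\Phi(z)+\overline{\Phi(w)}}{N(1-z\bar w)}
\]
is positive semidefinite. Thus $\mathcal K(z,w)=\langle k_w,k_z\rangle$ for vectors $k_z$ in a Hilbert space. Directly from the definitions,
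\begin{equation}\label{eq:shift}
(\bs M_\beta+\bs M_{\beta-1})_{j,l}=\Phi(\zeta_j)^{\beta-1}\,\langle k_{w_l},k_{\zeta_j}\rangle\,\overline{\Phi(w_l)^{-\beta}} .
\end{equation}
For $\lambda>0$ and $b_\lambda=(\lambda-\Phi)/(\lambda+\Phi)$, we have
\[
\frac{2\lambda\,\mathcal K(z,w)}{(\lambda+\Phi(z))\overline{(\lambda+\Phi(w))}}
=\frac1{N(1-z\bar w)}-\frac{b_\lambda(z)\overline{b_\lambda(w)}}{N(1-z\bar w)} .
\]
The subtracted kernel is positive semidefinite. By \eqref{eq:embed}, every unit vector $\varphi$ therefore satisfies
\[
\sum_j\frac{2\lambda\,|\langle\varphi,k_{\zeta_j}\rangle|^2}{|\lambda+\Phi(\zeta_j)|^2}\le C,\qquad
\sum_l\frac{2\lambda\,|\langle\varphi,k_{w_l}\rangle|^2}{|\lambda+\Phi(w_l)|^2}\le C .
\]
Integrate the first inequality against $\lambda^{\gamma-1}\mathrm d\lambda$ over $(0,\Lambda)$, keeping only $\lambda<|\Phi(\zeta_j)|$ in the $j$-th term. Integrate the second against $\lambda^{-\gamma-1}\mathrm d\lambda$ over $(1/\Lambda,\infty)$, keeping only $\lambda>|\Phi(w_l)|$ in the $l$-th term. This gives
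\[
\sum_{j\in E}|\Phi(\zeta_j)|^{2\beta-2}|\langle\varphi,k_{\zeta_j}\rangle|^2\le\frac{C\Lambda^\gamma}\gamma,\qquad
\sum_{l\in E}|\Phi(w_l)|^{-2\beta}|\langle\varphi,k_{w_l}\rangle|^2\le\frac{C\Lambda^\gamma}\gamma .
\]
So the $E\times E$ block of \eqref{eq:shift} is a product of two operators, each of norm at most $(C\Lambda^\gamma/\gamma)^{1/2}$. By Step 2, $\|\bs M_{\beta-1}\|\le C/\sin(\pi\gamma/2)\le C/\gamma$. This proves \eqref{eq:block}.

\emph{Step 4: Conclusion.} Let $E=\{l:|\log W(l)|\le\log\Lambda\}$, and apply \eqref{eq:block} with $C\Lambda$ in place of $\Lambda$. For $\theta>1/2$, take $\beta=\theta$ and $\Phi=F$. For $\theta=1/2$, take $\gamma=1/\log\Lambda$ and $\Phi=F^{1/(1+\gamma)}$, so that $\bs M_\beta[\Phi]=\bs M_{1/2}[F]$. In both cases the $E\times E$ block of $\bs M_\theta[F]$ has norm at most $C\Psi(\Lambda)$. The remaining entries lie in $b$ rows and $b$ columns, so they form a matrix of rank at most $2b$.
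\end{proof}

\subsection{Proof of Proposition \ref{prop:kadec}}
\begin{proof}
Let $\tau$ range over $2\pi\Gamma/N\subset(-\pi,\pi)$, and set
\[
(\bs E_\alpha\bs y)(\tau)=N^{-1/2}\sum_{l=0}^{N-1}y_l\,e^{\mri(l+\alpha v_l)\tau}.
\]
Then $\bs U=\bs E_0$ is unitary, and $\bs E_\alpha$ has singular values $s_k(2\alpha)$. Functions of $\tau$ and of $v=(v_l)$ act below by entrywise multiplication. The exponential series gives
\begin{equation}\label{eq:series}
\bs E_\alpha\bs y=\sum_{j\ge0}\frac{(\mri\alpha\tau)^j}{j!}\,\bs U(v^j\bs y),\qquad\|\bs E_\alpha\|\le e^{\pi\alpha}.
\end{equation}
Fix $\alpha=\theta/2<1/4$ and $\rho=\cos\pi\alpha-\sin\pi\alpha>0$, so that $\rho^2=1-\sin\pi\theta$. For a unit vector $\bs y$, put $\eta=\|\bs E_\alpha\bs y\|-\rho$. We shall prove that
\begin{equation}\label{eq:goal}
\eta\ge0\qquad\text{and}\qquad\|\bs E_{1/4}\bs y\|^2\le C\eta .
\end{equation}
Since $\|\bs E_\alpha\bs y\|^2-\rho^2\ge2\rho\eta$, the proposition then follows from the Courant--Fischer theorem.

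We use Kadec's expansion (see \cite[proof of Theorem 2.1]{YT}):
\[
e^{\mri\delta\tau}=\frac{\sin\pi\delta}{\pi\delta}
-\sum_{j\ge1}\frac{(-1)^j2\delta\sin\pi\delta}{\pi(j^2-\delta^2)}\cos j\tau
-\mri\sum_{j\ge1}\frac{(-1)^j2\delta\cos\pi\delta}{\pi((j-\frac12)^2-\delta^2)}\sin\big((j-\tfrac12)\tau\big).
\]
Let $a(\delta)$ be the constant term and $\mri\,b(\delta)\sin(\tau/2)$ the first sine term. Put $a_*=a(\alpha)$ and $b_*=b(\alpha)>0$. The moduli of the coefficients in the two series increase with $|\delta|\le1/4$. At $\delta=\alpha$ they sum to $a_*-\cos\pi\alpha$ and $\sin\pi\alpha$, respectively. Define
\[
\bs p=\bs U(a(\alpha v)\bs y),\qquad\bs w=\bs U(b(\alpha v)\bs y),\qquad\bs w'=\mri\sin(\tau/2)\,\bs w .
\]
The other terms of $\bs E_\alpha\bs y$ have total norm at most $a_*-b_*-\rho$. Hence
\[
\|\bs p+\bs w'\|\le a_*-b_*+\eta,\qquad\|\bs p\|\ge a_*,\qquad\|\bs w'\|\le\|\bs w\|\le b_* .
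\]
It follows that $\eta\ge0$, $\|\bs p\|\le a_*+\eta$ and $\|\bs w'\|\ge b_*-\eta$. By \eqref{eq:series} we may assume $\eta\le1$. Expanding the squares gives
\begin{equation}\label{eq:align}
\Big\|\frac{\bs p}{a_*}+\frac{\bs w'}{b_*}\Big\|^2\le C\eta,\qquad
\|\cos(\tau/2)\,\bs w\|^2=\|\bs w\|^2-\|\bs w'\|^2\le C\eta .
\end{equation}

Let $\sigma_l\in\{\pm1\}$ be the sign of $v_l$. The function $a$ is even and strictly decreasing on $[0,\alpha]$, with $a'(\alpha)<0$. So $a(\alpha v_l)^2-a_*^2\ge c(1-|v_l|)$, and
\[
\|(v-\sigma)\bs y\|^2\le C(\|\bs p\|^2-a_*^2)\le C\eta .
\]
Write $\approx$ for equality up to $O(\sqrt\eta)$ in norm. Since $a$ and $b$ are Lipschitz and $b$ is odd, we have $\bs p/a_*\approx\bs U\bs y$ and $\bs w/b_*\approx\bs U(\sigma\bs y)$. Thus \eqref{eq:align} becomes
\[
\bs U\bs y\approx-\mri\sin(\tau/2)\,\bs U(\sigma\bs y),\qquad\cos(\tau/2)\,\bs U(\sigma\bs y)\approx0 .
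\]
By \eqref{eq:series} and $|v_l^j-\sigma_l^j|\le j|v_l-\sigma_l|$, we may also replace $v$ by $\sigma$ in $\bs E_{1/4}\bs y$. Therefore
\begin{align*}
\bs E_{1/4}\bs y&\approx\cos(\tau/4)\,\bs U\bs y+\mri\sin(\tau/4)\,\bs U(\sigma\bs y)\\
&\approx\mri\big(\sin(\tau/4)-\cos(\tau/4)\sin(\tau/2)\big)\bs U(\sigma\bs y)\\
&=-\mri\sin(\tau/4)\cos(\tau/2)\,\bs U(\sigma\bs y)\approx0 .
\end{align*}
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}
\begin{proof}
Let $u=j+\frac12$. By \eqref{eq:g},
\[
g(u,1)-g(u,L)=\frac12\int_{-N/2}^{N/2}v(u+w)\big(\kappa_1'(w)-\kappa_L'(w)\big)\mrd w .
\]
We estimate the integral with \eqref{eq:kernel}. For $|w|>L$ the integrand is $O(L/w^2)$, which contributes $O(1)$. For $|w|\le L$ the term $\kappa_L'=O(1/L)$ also contributes $O(1)$. In this range $v(u+w)=\operatorname{sign}w+O((1+|w|)/L)$, so replacing $v$ by the sign costs $O(1)$. Since $\kappa_1$ is even,
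\[
g(u,1)-g(u,L)=\kappa_1(L)-\kappa_1(0)+O(1)=\log L+O(1).
\]
In the same way, $g(u+2L,1)-g(u+2L,L)=-\log L+O(1)$. By \eqref{eq:harnack}, $|g(u,L)-g(u+2L,L)|\le4\pi$. Hence $W(u)/W(j+2L)\asymp L^2$. The point $u$ is at distance at least $(1-\theta)/2$ from every node, so \eqref{eq:lagrange} gives $|\ell_{j+2L}(u)|\asymp L^{2\theta}/L$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rect}}
\begin{proof}
The proofs of Theorems \ref{thm:small} and \ref{thm:middle} remain valid when $q$ is a half-integer, and shifting $\Gamma$ only multiplies the rows by unimodular factors. So both theorems hold for square matrices of either parity.

Let $s_k$ refer to the $m\times m$ matrix with the same nodes and $m$ consecutive frequencies. The matrix $\pA$ arises from it by adding or deleting $d=|m-N|$ columns. By interlacing,
\[
s_1\le\sigma_{\min}(\pA)/\sqrt m\le s_{d+1}.
\]
Apply the theorems with $k=1$ and $k=d+1$, and note that $\log(m/(d+1))\asymp\log m$.
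\end{proof}

\subsection{Proof of Corollary \ref{cor:risk}}
\begin{proof}
By \eqref{eq:risk}, $\mathcal R=\epsilon^2N^{-2}\sum_l\xi_l^2$. For $\theta<1$, \eqref{eq:xi} and Proposition \ref{prop:tail} give $\E\xi_l^2\le C$, so $\mathcal R\to0$ in probability.

For $\theta\ge1$, we may replace $\xi_l$ by $\tilde\xi_l$ because of \eqref{eq:tilde}. By \eqref{eq:local}, the tail bound \eqref{eq:unif} applies to $\tilde\xi_l$. If $\theta=1$, it gives
\[
\E\Big(\sum_l\tilde\xi_l^2\Big)^{3/4}\le N\,\E\tilde\xi_0^{3/2}\le CN .
\]
So $\sum_l\tilde\xi_l^2=o(N^2)$ in probability.

Let $\theta>1$, and use the splitting in Step 5 of the proof of Theorem \ref{thm:large}. By \eqref{eq:poisson} and \eqref{eq:opposite}, the contribution of the columns of $\cL_1$ to $a_N^{-2}\sum_l\tilde\xi_l^2$ converges in distribution to the sum of $Y_k^{-2}$ over $Y_k<1/(\sqrt2\eta)$. With probability tending to one, the other columns contribute at most $a_N^{-2}\sum_l\min\{\tilde\xi_l,3\eta a_N\}^2$. By \eqref{eq:unif}, this has mean at most $C\eta$. Letting $\eta\to0$, we obtain
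\[
a_N^{-2}\sum_l\xi_l^2\Rightarrow\sum_{k\ge1}Y_k^{-2}.
\]
The Laplace transform of the limit is
\[
\exp\Big(-c_\theta\int_0^\infty\big(1-e^{-\lambda/y^2}\big)\mrd y\Big)=\exp\big(-c_\theta\sqrt{\pi\lambda}\big),
\]
which is the Laplace transform of $\pi c_\theta^2/(2Z^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, \emph{Ann. Probab.} 17 (1989), 9--25.
\bibitem{AT} A. P. Austin and L. N. Trefethen, Trigonometric interpolation and quadrature in perturbed points, \emph{SIAM J. Numer. Anal.} 55 (2017), 2113--2122.
\bibitem{BG} R. F. Bass and K. Gr\"ochenig, Random sampling of multivariate trigonometric polynomials, \emph{SIAM J. Math. Anal.} 36 (2005), 773--795.
\bibitem{BDGY} D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin, Conditioning of partial nonuniform Fourier matrices with clustered nodes, arXiv:1809.00658.
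\bibitem{dBW} N. G. de Bruijn and H. S. Wilf, On Hilbert's inequality in $n$ dimensions, \emph{Bull. Amer. Math. Soc.} 68 (1962), 70--73.
\bibitem{CLZ} L. Chen, R. Lin and H. Zhang, Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling, arXiv:2608.21960.
\bibitem{CL} G. Chistyakov and Yu. Lyubarskii, Random perturbations of exponential Riesz bases in $L^2(-\pi,\pi)$, \emph{Ann. Inst. Fourier} 47 (1997), 201--255.
\bibitem{HS} H. Helson and G. Szeg\H{o}, A problem in prediction theory, \emph{Ann. Mat. Pura Appl.} 51 (1960), 107--138.
\bibitem{HNP} S. V. Hru\v{s}\v{c}\"ev, N. K. Nikol'skii and B. S. Pavlov, Unconditional bases of exponentials and of reproducing kernels, \emph{Lecture Notes in Math.} 864, Springer, 1981, 214--335.
\bibitem{Kadec} M. I. Kadec, The exact value of the Paley--Wiener constant, \emph{Dokl. Akad. Nauk SSSR} 155 (1964), 1253--1254.
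\bibitem{KN} S. Kunis and D. Nagel, On the condition number of Vandermonde matrices with pairs of nearly-colliding nodes, arXiv:1812.08645.
\bibitem{MS} J. Marzo and K. Seip, The Kadets $1/4$ theorem for polynomials, arXiv:0712.3478.
\bibitem{Resnick} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.
\bibitem{TW} G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.
\bibitem{XS} H. Xu and Y. Shen, Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models, arXiv:2609.29286.
\bibitem{YT} A. Yu and A. Townsend, On the stability of unevenly spaced samples for interpolation and quadrature, arXiv:2202.04722.
\end{thebibliography}
\end{document}
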